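# Input-to-State Stability of Reset-Integral Sliding Mode Control with a Single Reset State Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Freidovich gave a quadratic sufficient condition for input-to-state stability (ISS) of a reset controller (RC) combined with an integral sliding-mode controller (ISMC). This work shows that no algorithmic condition can be both necessary and sufficient. Fix a stable, minimal, rational single-input single-output plant and a positive dwell time. We construct one controller, with a single state reset to zero and a stable base linear loop, for which ISS, uniform ultimate boundedness (UUB), and global asymptotic stability (GAS) are undecidable. Only the rational positive-semidefinite matrix of the reset condition varies. Among the ISS loops of this family, the worst-case ultimate tracking error admits no computable upper bound. Both conclusions hold for every positive boundary-layer thickness. The controller has a fixed but very large order, and its reset condition has rank greater than one.

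## I. Introduction

Reset controllers combine a linear flow with jumps of the controller state. Zhang and Freidovich [1] add an ISMC layer [2] to a controller with one reset state and a quadratic reset condition. They prove ISS and an ultimate bound, assuming that the reset loop has a quadratic Lyapunov function. They note that their estimates are conservative and propose tighter bounds as future work.

Several tools go in this direction. The $\mathcal H_\beta$-condition tests quadratic stability in the frequency domain [3], piecewise quadratic functions reduce conservatism [4], and exact conditions are known for a class of planar reset loops [5]. One may therefore ask whether the test of [1] can be made exact, and whether some algorithm can bound the error of every ISS loop.

Stability is known to be undecidable for piecewise affine and saturated systems [6], [7]. Recent work proves undecidability for linear model predictive control [8], Lyapunov stability of polynomial vector fields [9], and uniform stability of continuous-time switched linear systems [10]. These models have several modes or nonlinear dynamics. The reset loop of [1] has one flow matrix and one jump matrix, and the latter differs from the identity in one entry. To our knowledge, undecidability of stability has not been shown for this class.

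A reduction faces two difficulties. A computation has to be stored and advanced using a single rank-one jump. Moreover, if the computation terminates, every initial state and every permitted sequence of resets must lead to decay, including those that encode nothing. For a stable minimal rational plant and a positive dwell time, the contributions are as follows:

- We prove that ISS, UUB, and GAS are undecidable for one fixed controller that resets one state to zero, when only the positive-semidefinite reset condition matrix varies.
- We show that, in the unstable instances, arbitrarily small matched disturbances drive the tracking error from rest to infinity while the sliding variable stays in its boundary layer.
- We prove that the ultimate errors of the stable instances exceed every computable function of the size of the instance.

As in [7], the reduction starts from Hooper's theorem [11] and represents a tape by two real stacks. The new part is the simulation by one reset state and the analysis of all reset sequences.

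Section II specifies the closed loop. Section III constructs the controller and states the results. Section IV applies them to the plant of [1], and Section V discusses limitations. Proofs are in the Appendix.

## II. Preliminaries

### A. System Description

In the error coordinates of [1], the plant and the ISMC layer are

$$
\begin{aligned}
\dot e_s&=Ae_s-B(u_r+v)+q_r-w, & e&=Ce_s,\\
\dot s&=-Gv-C_mw, & v&=G^{-1}\rho\,\mathrm{sat}_\delta(s)+d .
\end{aligned}\tag{1}
$$

Here $u_r$ is the scalar reset control, $q_r$ is the feedforward residual, and $d$ and $w$ are the matched and unmatched disturbances. The function $\mathrm{sat}_\delta(s)$ is $s/\delta$ clipped to $[-1,1]$. Resets change neither $e_s$ nor $s$ [1, Lemma 1].

**Assumption 1.** The matrices $A,B,C$ are rational, $A$ is Hurwitz, $(A,B)$ is controllable, and $(A,C)$ is observable. Further, $G=C_mB\ne0$, $\delta>0$, and $\rho=|G|\Delta+\|C_m\|\Delta_w+\eta$, where $\Delta,\eta>0$ and $\Delta_w\ge0$.

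Fix $\Delta_1>0$. Measurable inputs are *admissible* if $q_r$ is bounded, $\|w\|\le\Delta_w$, $|d|\le\Delta$, and $d$ is $\Delta_1$-Lipschitz.

### B. Reset Control System

With $\zeta=(x_r,e)$, the controller is

$$
\begin{aligned}
\dot x_r&=A_Rx_r+B_Re &&\text{if }\zeta^\top M\zeta\ge0,\\
x_r^+&=\mathrm{diag}(\gamma,I)\,x_r &&\text{if }\zeta^\top M\zeta\le0,\\
u_r&=C_Rx_r+D_Re.
\end{aligned}\tag{2}
$$

As in the case study of [1], we take $\gamma=0$ and $M\succeq0$, and require consecutive resets to be at least $\tau>0$ apart. Flow is then always permitted, and a reset is permitted when $M\zeta=0$ and the dwell time has elapsed. A solution is *eager* if it resets whenever permitted. Write $\xi_e=(e_s,x_r,s)$, and let $A_\chi$ be the flow matrix of $(e_s,x_r)$.

**Definition 1.** The loop is ISS if there are $\beta\in\mathcal{KL}$ and $\kappa\in\mathcal K$ such that all solutions with admissible inputs satisfy

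$$\|\xi_e(t)\|\le\beta(\|\xi_e(0)\|,t)+\kappa(\|(q_r,w,d)\|_\infty).$$

It is GAS if such an estimate holds for zero inputs. It is UUB if, for each bound on $q_r$, one constant bounds $\limsup_{t\to\infty}\|\xi_e(t)\|$ for all solutions with admissible inputs.

Let $\mathcal B(M)$ be the supremum of $\limsup_{t\to\infty}|e(t)|$ over eager solutions with $\xi_e(0)=0$, $q_r=w=0$, and admissible $d$. Every valid ultimate bound on $|e|$ is at least $\mathcal B(M)$.

### C. Immortality of Turing Machines

A Turing machine $\mathcal T$ is *immortal* if it runs forever from some configuration, with arbitrary contents on its two-way infinite tape. Otherwise it is *mortal*. Hooper [11] proved that immortality is undecidable. By compactness, a mortal machine halts within a number of steps that is bounded over all configurations.

## III. Undecidability of Stability for the RC-ISMC System

### A. Encoding a Machine in Waiting Times

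Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\alpha=2\pi/3$. Complex coordinate spaces are regarded as real vector spaces with the norm $\sum_k|x_k|$. Rationality refers to the real coordinates $(\operatorname{Re}x_k,\operatorname{Im}x_k/\sqrt3)$. Thus a vector is rational when its entries lie in $\mathbb Q(\sqrt{-3})$.

The *memory space* is $\mathcal U=\mathbb C^D$. For $m\in\mathcal U$, with entries $m[k]$, define

$$
m(\varphi)=\operatorname{Re}\sum_{k=1}^Dm[k]e^{3jk\varphi},\qquad (R_\varphi m)[k]=e^{-3jk\varphi}m[k].
$$

**Lemma 1.** There are an integer $D$, a rational linear map $\Phi:\mathcal U\to\mathcal U$ with $(\Phi m)(0)=0$ for all $m$, and an algorithm assigning a rational subspace $\mathcal U_{\mathcal T}\subset\mathcal U$ to each machine, with the following properties. Call a sequence of nonzero elements of $\mathcal U_{\mathcal T}$ a *run* if

$$m_{n+1}=R_{\psi_n}\Phi m_n\quad\text{for some }\psi_n\in\mathbb T.$$

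1. If $\mathcal T$ is mortal, the lengths of runs are bounded.
2. If $\mathcal T$ can make $\ell$ steps from some configuration, $1\le\ell\le\infty$, there is a run of length at least $\ell$ with $\|m_1\|\le D$ and all $\|m_n\|\ge1$.

*Proof.* See Appendix A.

The rotations in a run will be produced by waiting. It remains to perform $\Phi$, and to enforce membership in $\mathcal U_{\mathcal T}$, with one reset state.

### B. The Reset Element

Choose $S\subset\mathbb T$ with $0\in S$ and $|S|=18D+15$, such that:

- $e^{jg}\in\mathbb Q(\sqrt{-3})$ for all $g\in S$;
- $S\setminus\{0\}$ is a basis of a free abelian group $\Gamma$.

For example, take $e^{jg}=\varpi/\bar\varpi$, with Eisenstein primes $\varpi$ over distinct rational primes congruent to $1$ modulo $3$. Unique factorization gives independence. Since $\Gamma$ is torsion-free, $\Gamma\cap\alpha\mathbb Z=\{0\}$. Also, every nonzero element of $S-S$ is a difference in exactly one way. Partition $S$ into $W,S_1,S_2,S_3$, with

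$$|W|=12D+12,\qquad |S_i|=2D+1,\qquad 0\in S_3.$$

Let $\mathcal X$ have one complex coordinate for each frequency in

$$\{3,6,\dots,3D\}\cup\{1\le k\le8|S|^2:3\nmid k\}.$$

Identify $\mathcal U$ with the first group of coordinates, and extend $R_\varphi$ by $(R_\varphi x)_k=e^{-jk\varphi}x_k$. Given an integer $K\ge1$, let $b\in\mathcal X$ have entries $K/3$ in the first group and $1$ in the second.

A *measure* is a finitely supported function $\mu:\mathbb T\to\mathbb R$. Let $T_\varphi\mu$ be its translate by $\varphi$, and put

$$
[\mu]=\sum_\varphi\mu(\varphi)R_\varphi b,\qquad \hat\mu[k]=\sum_\varphi\mu(\varphi)e^{-3jk\varphi}\quad(1\le k\le D).
$$

Three equally spaced copies of a measure affect only the memory:

$$[\mu+T_\alpha\mu+T_{-\alpha}\mu]=K\hat\mu\in\mathcal U.\tag{3}$$

**Lemma 2.** If $\mu$ has at most $4|S|^2$ atoms and $[\mu]\in\mathcal U$, then $T_\alpha\mu=\mu$.

Moreover, there are rational linear maps $a:\mathcal U\to\mathbb R^W$ and $c:\mathcal X\to\mathbb R$, and rational matrices $\Pi$ on $S\times S$ and $\Pi'$ on $W\times W$ with zero diagonals, such that:

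(a) $m+K\widehat{a(m)}=K\Phi m$ for all $m\in\mathcal U$.

(b) If $(p,m)\ne(0,0)$, then $a(p)+m|_W$ has at most $6D+1$ zeros.

(c) $c(m)=m(0)$ on $\mathcal U$, $c(b)=1$, and $c(R_{-\alpha}b)=0$. For $g\ne g'$ in $S$ and $\omega\ne\omega'$ in $W$,

$$c(R_{g'-g}b)=-\Pi(g,g'),\qquad c(R_{\omega'-\omega-\alpha}b)=-\Pi'(\omega,\omega').$$

(d) $\Pi'a(p)=a(p)+p|_W$ for all $p\in\mathcal U$. The matrix $\Pi$ is given by (9) and vanishes on $W\times W$.

(e) The entries of $\Pi$ and $\Pi'$ are bounded in magnitude by a constant $\bar\Pi\ge1$ independent of $K$.

*Proof.* See Appendix B.

By (e), we may first choose an integer $\Lambda$, larger than the moduli of the plant zeros, and then choose $K$, so that

$$
\Lambda\ge1+\tau^{-1}\ln(2+2\bar\Pi),\qquad K\ge2e^{3\Lambda|S|(\tau+4)}.\tag{4}
$$

Nothing in this subsection so far depends on $\mathcal T$. The machine enters only through the following jump set.

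A *line* is a translate $\varphi+W$. A *word* on that line is a measure $T_\varphi a(p)$ with $p\in\mathcal U_{\mathcal T}$. Let $\mathcal D_\varphi$ be the span of the words on all lines through $\varphi$. Define the computable rational subspace

$$
\mathcal J_{\mathcal T}=\{m+[y+T_{-\alpha}h]:\ m\in\mathcal U,\ \operatorname{supp}y\subset S-S,\ h\in\mathcal D_0\}.
$$

It is a proper subspace, since its dimension modulo $\mathcal U$ is at most $2|S|^2$. The reset element, with input $\sigma$ and dwell time $\tau$, is

$$
\dot x_g=A_gx_g+b\sigma,\qquad x_g^+=x_g-c(x_g)b\ \text{ permitted if }x_g\in\mathcal J_{\mathcal T},\tag{5}
$$

where $A_g$ multiplies the coordinate of frequency $k$ by $-\Lambda+j\sqrt3k$. This map is rational. In a rational basis consisting of $b$ and a basis of $\ker c$, the jump matrix is $\mathrm{diag}(0,I)$.

### C. Growth and Decay of the Reset Element

Let $\sigma=0$. Define the *phase* $\varphi=\sqrt3t\in\mathbb T$ and the rotating state $X=e^{\Lambda t}R_\varphi x_g$, which is constant between resets. A reset is permitted at phase $\varphi$, subject to the dwell time, exactly when

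$$
X=m+[y+T_{-\alpha}h],\qquad m\in\mathcal U,\quad\operatorname{supp}y\subset\varphi+(S-S),\quad h\in\mathcal D_\varphi.\tag{6}
$$

This representation is unique by Lemma 2: an $\alpha$-invariant measure supported on only two cosets of $\Gamma$ is zero. By Lemma 2(c), the reset changes only $y(\varphi)$, replacing it by

$$
-m(\varphi)+\sum_{g\ne g'}\Pi(g,g')\,y(\varphi+g'-g)+\sum_{\omega\ne\omega'}\Pi'(\omega,\omega')\,h(\varphi+\omega'-\omega).\tag{7}
$$

**Lemma 3.** For every $m\in\mathcal U_{\mathcal T}$ and $\varphi\in\mathbb T$, a sequence of at most $3|S|$ permitted resets takes $X=R_\varphi m$ to $KR_\varphi\Phi m$.

*Proof.* See Appendix C.

Thus every run can be executed with amplification. The next lemma shows that there is no other way to sustain growth.

**Lemma 4.** If $\mathcal T$ is mortal, there is a constant $C_{\mathcal T}$ such that all solutions of (5) with $\sigma=0$ satisfy

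$$\|x_g(t)\|\le C_{\mathcal T}e^{-t}\|x_g(0)\|.$$

*Proof.* See Appendix D.

### D. Closed-Loop RC-ISMC System

We place (5) in a standard internal-model controller with state $x_r=(x_g,\hat x)$:

$$
\dot{\hat x}=A\hat x-Bu_r,\qquad\sigma=e-C\hat x,\qquad u_r=\operatorname{Re}\sum_k(x_g)_k.\tag{8}
$$

Compute a rational matrix $L$ with kernel $\mathcal J_{\mathcal T}$, and define $M_{\mathcal T}\succeq0$ by

$$\zeta^\top M_{\mathcal T}\zeta=\sigma^2+\|Lx_g\|_2^2.$$

The result is a controller of the form (2), with $\gamma=0$ and $D_R=0$.

**Theorem 1.** Let Assumption 1 hold and let $\tau>0$. The rational matrices $A_R,B_R,C_R,D_R$ constructed above depend only on $(A,B,C,\tau)$, and $A_\chi$ is Hurwitz. The computable map $\mathcal T\mapsto M_{\mathcal T}$ has the following properties.

(i) If $\mathcal T$ is mortal, the RC-ISMC system is ISS, UUB, and GAS.

(ii) If $\mathcal T$ is immortal, the system has none of these properties. For every $\bar d>0$, there is an admissible $d$ with $|d|\le\bar d$ and $|\dot d|\le\bar d$ almost everywhere, for which the eager solution with $\xi_e(0)=0$ and $q_r=w=0$ satisfies

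$$\sup_t|s(t)|<\delta,\qquad\limsup_{t\to\infty}|e(t)|=\infty.$$

Consequently, ISS, UUB, and GAS are each undecidable given a rational $M\succeq0$. ISS and UUB remain undecidable if only eager solutions are considered.

*Proof.* See Appendix E.

**Corollary 1.** In the setting of Theorem 1, for every computable function $F:\mathbb N\to\mathbb N$, there is a rational $M\succeq0$ for which the loop is ISS and

$$F(\text{bit length of }M)<\mathcal B(M)<\infty.$$

*Proof.* See Appendix F.

**Remark 1.** Any test that always terminates and accepts only ISS loops must reject infinitely many ISS loops of this family. Otherwise a finite table of exceptions would decide ISS. This applies to the quadratic condition of [1]. By real quantifier elimination, it also applies to sound semialgebraic certificates with algebraic problem data, such as piecewise polynomial Lyapunov functions whose degree and number of pieces have computable bounds.

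**Remark 2.** Under ideal sliding, with $w=0$, one has $v\equiv0$, so no matched disturbance moves the loop from rest. With a boundary layer, [1, Lemma 3] bounds the ultimate residual by $\delta\Delta_1/\rho$. In case (ii), every positive value of $\delta$ lets enough through to excite the instability of the reset loop.

## IV. Case Study: The Mass-Spring-Damper Plant

The plant of [1] has

$$A=\begin{bmatrix}0&1\\-10&-1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},$$

with $C_m=[2,\ 1]$, $\rho=6.5$, $\delta=0.01$, $\Delta=5$, $\Delta_w=0.5$, and $\tau=0.05$. Assumption 1 holds. For a first-order reset controller, [1] reports an ultimate bound of about $67.6$.

Keep these parameters and use the controller (5), (8). By Theorem 1, no algorithm decides which reset conditions give ISS. By Corollary 1, no always-terminating algorithm supplies a valid ultimate bound for all those that do.

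The disturbances in the proof have a simple form here. Let $P_g$ be the characteristic polynomial of $A_g$, and write $\partial=d/dt$. Between resets and inside the boundary layer, trajectories are parametrized by one function $z$:

$$
\sigma=P_g(\partial)\dot z,\qquad s=(\partial^2+\partial+10)P_g(\partial)z,\qquad d=-\dot s-650s.
$$

Piecewise polynomial choices of $z$ supply the initial excitation and the later corrections that fix the reset instants. The controller order is about $10^{63}$, so this example is analytical only.

## V. Conclusion

For a stable minimal rational plant and a positive dwell time, one reset state suffices to make ISS of the RC-ISMC architecture undecidable. It also suffices to make the ultimate error exceed every computable estimate. An algorithmic improvement of [1] must therefore remain conservative or restrict the class of controllers.

The construction has limitations. It uses $\gamma=0$, and no effort was made to reduce its order. Its reset condition involves controller states and has rank greater than one. The results do not settle decidability for low-order controllers, for a prescribed $\gamma\ne0$, or for the scalar zero-crossing law $e=0$.

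## Appendix

### A. Proof of Lemma 1

*Step 1: A polynomial relation of fixed size.* Let the states and symbols of $\mathcal T$ lie in $\{0,\dots,Q-1\}$, with $Q\ge2$. Let $E$ be the set of integers

$$\iota=q+Qo+Q^2n_1+Q^3n_2+Q^4n_3+Q^5n_4$$

such that, in state $q$ scanning $o$, the machine enters state $n_1$, writes $n_3$, and moves right ($n_4=1$) or left ($n_4=0$). The digit $n_2$ is any symbol; it stands for the next symbol scanned.

We encode $E$ by the device behind Gödel's $\beta$-function. Put

$$N=(2Q^5)!,\qquad H=\prod_{\iota\in E}\bigl(1+(\iota+1)N\bigr).$$

The numbers $1+iN$, $1\le i\le2Q^5$, are pairwise coprime. Hence an integer $0\le\iota<2Q^5$ belongs to $E$ exactly when $1+(\iota+1)N$ divides $H$.

Consider ten real variables in the box

$$q,o,n_1,n_2,n_3\in[0,Q-1],\qquad n_4,l,r\in[0,1],\qquad n_5,k\in[0,H].$$

Allow two types of transition, with primes denoting new values.

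- An *idle* transition has $k'=k+1$ and $n_i'-n_i\in\{0,1\}$ for all $i$. It leaves $q,o,l,r$ unchanged.
- An *active* transition has $k=H$, $k'=0$, all $n_i'=0$, $q'=n_1$, $o'=n_2$, and

$$
\begin{gathered}
\bigl(1+(\iota+1)N\bigr)n_5=H,\\
n_4(2Ql'-l-2n_3)=n_4(2Qr-r'-2n_2)=0,\\
(1-n_4)(2Qr'-r-2n_3)=(1-n_4)(2Ql-l'-2n_2)=0.
\end{gathered}
$$

Each type is a system of equations of degree at most two. Take the sum of squares for each type, multiply the two sums, and rescale the box to $[-1,1]^{10}$. This gives a rational polynomial $f$ of degree at most eight whose zeros are the transitions. Call a sequence of points joined by transitions a *chain*.

A computation of $\mathcal T$ gives a chain at least as long. Encode each half of the tape as $\sum_{i\ge1}2o_i(2Q)^{-i}$, and before each machine step use $H$ idle transitions to load $n_1,\dots,n_5$.

Conversely, a chain has at most $H$ consecutive idle transitions. From its third active transition onward, $q,o,n_1,\dots,n_5$ are integers, so $\iota\in E$. Each such transition pushes a symbol on one stack and pops a symbol from the other. The intervals $[2o,2o+1]$ for different integers $o$ are disjoint. By induction, a pop that matches an earlier push returns the pushed symbol and restores the earlier stack value. The unmatched pops define an initial tape. These transitions therefore form a computation of $\mathcal T$. In particular, a mortal machine has chains of bounded length.

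*Step 2: Definition of $\Phi$ and $\mathcal U_{\mathcal T}$.* Represent a point of the box by a block of eleven complex numbers of modulus one, using the real parts of the first ten. For two blocks $z=(z_1,\dots,z_{22})$, the polynomial $f$ becomes

$$\sum_{\nu=1}^{\bar\nu}f_\nu z^{\epsilon^\nu},\qquad f_\nu\in\mathbb Q,$$

where $\bar\nu=17^{22}$ and the $\epsilon^\nu$ enumerate $\{-8,\dots,8\}^{22}$, with $\epsilon^1=0$. Also set $\epsilon^0=0$. The indices

$$k(\nu,i)=\epsilon_i^\nu+17\bigl(\nu+1+(\bar\nu+1)(i-1)\bigr),\qquad0\le\nu\le\bar\nu,\quad1\le i\le22,$$

are distinct and lie between $9$ and $D:=374(\bar\nu+1)+8$. Define

$$(\Phi m)[k(\nu,1)]=m[k(0,11)],\qquad(\Phi m)[k(\nu,i+1)]=m[k(\nu,i)]\quad(i<22).$$

Let $(\Phi m)[1]$ be minus the sum of these entries, and let all other entries vanish. Then $(\Phi m)(0)=0$. Define $\mathcal U_{\mathcal T}$ by

$$m[k(0,22)]=m[k(1,22)],\qquad\sum_{\nu\ge1}f_\nu\,m[k(\nu,22)]=0.$$

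*Step 3: Runs and chains.* Along a run, put $z_{n+1}=e^{-3j\psi_n}$ and $\beta_n=m_n[k(0,11)]$. Then

$$m_{n+i}[k(\nu,i)]=\beta_n\prod_{i'=1}^{i}z_{n+i'}^{k(\nu,i')}\qquad(1\le i\le22),$$

so $|\beta_{n+11}|=|\beta_n|$. For $z=(z_{n+1},\dots,z_{n+22})$ and $i=22$, the product equals $z^{\epsilon^\nu}(\prod z)^{17\nu}$ times a nonzero factor independent of $\nu$. If $\beta_n\ne0$, it follows that $m_{n+22}\in\mathcal U_{\mathcal T}$ exactly when $(\prod z)^{17}=1$ and the two blocks form a transition.

If $\beta_1=\dots=\beta_{11}=0$, all entries of $m_{23}$ read by $\Phi$ vanish, and the run has length at most $23$. Otherwise some $\beta_n$ with $n\le11$ is nonzero, and the successive blocks after $n$ form a chain. This proves property 1.

Given a chain, choose its blocks so that each has product one. Set $m_1[k(\nu,1)]=z_1^{k(\nu,1)}$, set all other entries to zero, and continue using the chosen $z_n$. The entries $k(\nu,22)$ are nonzero only at $n=22,33,\dots$, where both constraints hold. Every $m_n$ has an entry of modulus one, and $\|m_1\|=\bar\nu+1\le D$. This proves property 2. ∎

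### B. Proof of Lemma 2

*Step 1: Sparse measures.* The measure $\mu-T_\alpha\mu$ has at most $8|S|^2$ atoms. Its Fourier coefficients at $k=1,\dots,8|S|^2$ vanish: automatically when $3\mid k$, and by hypothesis otherwise. Invertibility of a Vandermonde matrix gives $\mu=T_\alpha\mu$.

*Step 2: The map $a$.* The points of $S$ are distinct modulo $\alpha$. A nonzero real trigonometric polynomial of degree $k$ in $3\varphi$ has at most $2k$ zeros modulo $\alpha$. Hence restriction of $\mathcal U$ to any $2D+1$ points of $S$ is injective. By duality, $\mu\mapsto\hat\mu$ maps the measures on those points onto $\mathcal U$.

Split $W=W_0\cup W_1$, with $|W_0|=2D+1$. On $W_1$, set

$$a(p)(\omega)=\operatorname{Re}\sum_{k=1}^Dp[k]e^{3j(k+D)\omega}.$$

On $W_0$, use a fixed rational right inverse of $\mu\mapsto\hat\mu$ to arrange that $\widehat{a(p)}=\Phi p-p/K$. This proves (a), and $a$ is bounded uniformly in $K$.

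If $(p,m)\ne(0,0)$, then $a(p)+m|_W$ agrees on $W_1$ with a nonzero trigonometric polynomial of degree at most $2D$ in $3\varphi$. It has at most $4D+|W_0|=6D+1$ zeros, proving (b).

*Step 3: The matrices.* For each $\omega$, the values of $a(p)$ on $W_1\setminus\{\omega\}$ determine $p$ through a rational linear map independent of $K$. We can therefore choose each row of $\Pi'$ to satisfy (d), with a zero diagonal entry.

Write $S_3=\{g_1,\dots,g_r\}$, with $g_r=0$, and put $g_0=g_r$. The map $\Sigma:\mathcal U\to\mathbb R^{S_3}$ given by $(\Sigma m)(g_i)=m(g_{i-1})$ is injective. Using fixed rational left inverses, choose blocks of $\Pi$ such that, for all $m\in\mathcal U$,

$$
\begin{aligned}
\Pi_{W,S_1}(-m|_{S_1})&=m|_W+a(m), & \Pi_{S_1,W}\,a(m)&=m|_{S_1},\\
\Pi_{S_3,S_2}(-m|_{S_2})&=m|_{S_3}+\Sigma m, & \Pi_{W,S_3}\Sigma m&=m|_W,\\
\Pi_{S_2,S_3}\Sigma m&=m|_{S_2}, & \Pi(g_i,g_{i+1})&=1\quad(1\le i<r).
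\end{aligned}\tag{9}
$$

All other entries are zero. These choices are bounded uniformly in $K$, proving (e).

*Step 4: The functional.* The set $(S-S)\cup(W-W-\alpha)$ contains no full orbit of translation by $\alpha$. By Step 1, the rational vectors $R_\varphi b$, for $\varphi$ in this set, are linearly independent modulo $\mathcal U$. Nonzero differences in $S$ are distinct, so (c) prescribes just one value for each vector. A rational functional with these values exists. ∎

### C. Proof of Lemma 3

By rotation, assume $\varphi=0$. Every phase recurs with period $2\pi/\sqrt3$, so the dwell time does not restrict the list of phases. Resetting *on* a set means resetting once at each of its points.

*Step 1: Preparing a word.* While $h=0$ and $y$ is supported on $S$, every phase $g\in S$ satisfies (6), and (7) reads

$$y(g)\leftarrow-m(g)+(\Pi y)(g).$$

Start with $y=0$. By (9), resetting on $S_1$ gives $y|_{S_1}=-m|_{S_1}$. Resetting on $W$ gives $y|_W=a(m)$. Resetting on $S_1$ again clears $S_1$. Thus $X=m+[a(m)]$.

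*Step 2: Updating the memory.* Reset on $\alpha+W$. Representation (6) holds with $h=T_\alpha a(m)$, because $m\in\mathcal U_{\mathcal T}$. By (7) and Lemma 2(d), these resets produce $y=T_\alpha a(m)$. Equation (3) and Lemma 2(a) give

$$X=m+[a(m)+T_\alpha a(m)]=m'-[T_{-\alpha}a(m)],\qquad m'=K\Phi m.$$

*Step 3: Clearing the remaining atoms.* Measure phases from $-\alpha$, which leaves the function $m'$ unchanged. Now $h=0$ and $y=-a(m)$.

Reset on $S_2$, and then on $S_3$ in increasing order of the indices. This gives $y|_{S_2}=-m'|_{S_2}$ and $y|_{S_3}=\Sigma m'$. Resetting on $W$ and on $S_2$ clears both sets.

Finally, reset on $S_3$ in increasing order. For $i<r$, the new value is $-m'(g_i)+(\Sigma m')(g_{i+1})=0$. The last value is $-m'(0)=0$. Hence $X=m'$.

The number of resets is $3|W|+6(2D+1)\le3|S|$. ∎

### D. Proof of Lemma 4

*Step 1: Geometry of lines.* Since nonzero differences are distinct, two distinct translates of $S$ share at most one point. The same holds for lines. We also have, for $V=S$ or $V=W$:

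(G1) If $\varphi-g\in V-V$ for three distinct $g\in V$, then $\varphi\in V$.

Indeed, write $\varphi=g+g'-g''$. Integer combinations of points of $S$ with coefficient sum one have unique coefficients. If $\varphi\notin V$, then $g''\notin\{g,g'\}$. So $g$ is one of at most two points with a positive coefficient, which proves (G1).

The union of the lines through $\varphi$ is $\varphi+(W-W)$. By (G1), a line not through $\varphi$ meets this union in at most two points. A line through $\varphi$ meets the other lines through $\varphi$ only at $\varphi$. By Lemma 2(b), a nonzero word has at least $6D+11$ atoms. Other lines through three given points can therefore cancel at most six of these atoms, which gives:

(G2) Write $\mu\in\mathcal D_{\varphi_1}+\mathcal D_{\varphi_2}+\mathcal D_{\varphi_3}$ as a sum of words on distinct lines through these points. Each line carrying a nonzero word contains at least three atoms of $\mu$.

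*Step 2: Passing from one reset to the next.* Fix a solution on $[0,t]$, and discard resets that do not change $X$. Let $(m,y,h)$ represent the state just after a reset at phase $\varphi$. Let $(m',y',h')$ represent the same state just before the next reset, at phase $\varphi'$. The measure

$$\mu=y+T_{-\alpha}h-y'-T_{-\alpha}h'$$

has at most $4|S|^2$ atoms, and $[\mu]=m'-m$. By Lemma 2, it is $\alpha$-invariant. Comparing its restrictions to cosets of $\Gamma$ and using (3) gives the following table.

| Case | $\varphi'-\varphi$ | $y'$ | $h'$ | $m'$ |
|---|---|---|---|---|
| 1 | in $\Gamma$ | $y$ | $h$ | $m$ |
| 2 | in $\alpha+\Gamma$ | $-T_\alpha h$ | $T_\alpha(y-h)$ | $m+K\hat h$ |
| 3 | in $-\alpha+\Gamma$ | $T_{-\alpha}(h-y)$ | $-T_{-\alpha}y$ | $m+K\hat y$ |
| 4 | otherwise | $0$ | $0$ | $m$ |

Case 4 also requires $y=h=0$.

A *stage* is a maximal block of consecutive resets with phases in one coset of $\Gamma$. Both $m$ and $h$ are constant in a stage. Call the stage *guarded* if $h\ne0$, and *interior* if it is neither the first nor the last.

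*Step 3: An interior guarded stage performs a step of a run.* Let $\Omega$ be the set of phases of such a stage. Let $y^{\rm in}$ and $y^{\rm out}$ be its initial and final values of $y$.

Write $h$ as a sum of words on lines through the first phase. By (G2), a line carrying a nonzero word contains three atoms of $h$. For every $\varphi\in\Omega$, these atoms lie in $\varphi+(W-W)$. By (G1), that line contains $\Omega$. Rotate coordinates so that the line is $W$.

During the stage, $y$ changes only on $W$. Since $\Pi$ vanishes on $W\times W$, the value (7) assigned at a given phase is constant throughout the stage. A second reset at that phase would change nothing. Consequently,

$$\operatorname{supp}(y^{\rm out}-y^{\rm in})=\Omega\ne\varnothing.\tag{10}$$

Let $h_-$ and $h_+$ belong to the preceding and following stages. The table gives

$$
y^{\rm in}\in\{-T_\alpha h_-,\ h+T_{-\alpha}h_-\},\qquad
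y^{\rm out}\in\{h+T_{-\alpha}h_+,\ -T_\alpha h_+\}.
$$

Thus (G2) applies to $y^{\rm in}$ and to $y^{\rm out}-y^{\rm in}$. The latter is supported on $W$, and every other line meets $W$ in at most one point. Hence it is a nonzero word on $W$, and

$$|\Omega|\ge6D+11.$$

Only one line can contain $\Omega$. Therefore $h=a(p)$ for some nonzero $p\in\mathcal U_{\mathcal T}$.

An atom of $y^{\rm in}$ outside $W$ persists throughout the stage. By (6), it lies in $\varphi+(S-S)$ for every $\varphi\in\Omega$. By (G1), it lies in $S$. Thus $y^{\rm in}$ is supported on $S$. A line other than $W$ meets $S$ in at most one point, so (G2) shows that $y^{\rm in}$ is a word on $W$. It follows that $y^{\rm out}=a(p_1)$ for some $p_1$.

The sum involving $\Pi$ in (7) is now zero. Lemma 2(d) gives

$$a(p_1)(\omega)=a(p)(\omega)+(p-m)(\omega)\qquad(\omega\in\Omega).$$

So $a(p-p_1)+(p-m)|_W$ has more than $6D+1$ zeros. Lemma 2(b) forces $p=p_1=m$. We have proved that

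$$m\in\mathcal U_{\mathcal T}\setminus\{0\},\qquad y^{\rm out}=h=a(m).\tag{11}$$

Whether the stage ends by Case 2 or Case 3, the next memory is

$$m+K\widehat{a(m)}=K\Phi m.$$

*Step 4: The number of memory changes.* An unguarded stage can change the memory on exit only by Case 3 with $y\ne0$. The next stage is then guarded and has $y^{\rm in}=h$. By (10) and (11), it cannot be interior, so it is the last stage.

Hence the memory is unchanged between consecutive interior guarded stages. Express the memory of the $n$th such stage in the coordinates of Step 3, and divide it by $K^n$. The resulting sequence is a run. By Lemma 1, its length is at most some $\ell_{\mathcal T}<\infty$. Including the exit from the first stage and the entry into the last, the memory changes at most $\ell_{\mathcal T}+2$ times.

*Step 5: Exponential decay.* The quantity $\|m\|+\|y\|_1+\|h\|_1$ is a norm on $R_\varphi\mathcal J_{\mathcal T}$. It is equivalent to $\|X\|$, with constants independent of $\varphi$.

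By (7), a reset multiplies this norm by at most $1+\bar\Pi$. By the table, changing representation multiplies it by at most $2$, with an additional factor $1+KD$ when the memory changes. There are at most $1+t/\tau$ resets in $[0,t]$. Therefore

$$\|X(t)\|\le\mathrm{const}\cdot(1+KD)^{\ell_{\mathcal T}+2}(2+2\bar\Pi)^{1+t/\tau}\|X(0)\|.$$

Since $\|x_g(t)\|=e^{-\Lambda t}\|X(t)\|$, the choice (4) proves the lemma. ∎

### E. Proof of Theorem 1

*Step 1: Cascade structure.* Put $\tilde e=e_s-\hat x$. Equations (1) and (8) give

$$\dot{\tilde e}=A\tilde e-Bv+q_r-w,\qquad\sigma=C\tilde e.$$

The loop is a cascade $s\to\tilde e\to x_g\to\hat x$. In particular, $A_\chi$ is similar to a block triangular matrix with diagonal blocks $A,A_g,A$, and is Hurwitz.

*Step 2: The mortal case.* Let $\bar f=|G|\|d\|_\infty+\|C_m\|\|w\|_\infty\le\rho-\eta$. Whenever $\varrho=|s|-\delta\bar f/\rho$ is positive,

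$$\dot\varrho\le-\min\{\rho\varrho/\delta,\eta\}.$$

Thus $s$ satisfies an ISS estimate for admissible inputs. Since $|v|\le\rho|s|/(|G|\delta)+|d|$, so does $\tilde e$.

For $x_g$, we use the usual compactness argument for hybrid systems; see [12]. Choose $T>0$ with $C_{\mathcal T}e^{-T}\le1/4$. We claim that, for some $\epsilon_0>0$,

$$\|\sigma\|_\infty\le\epsilon_0\|x_g(0)\|\quad\Longrightarrow\quad\|x_g(T)\|\le\tfrac12\|x_g(0)\|.$$

Otherwise, homogeneity gives solutions with $\|x_g(0)\|=1$, $\|\sigma\|_\infty\to0$, and $\|x_g(T)\|>1/2$. Along a subsequence, the number of resets in $[0,T]$ is constant, and the reset instants and initial states converge. Since $\mathcal J_{\mathcal T}$ is closed, the limit is an unforced solution. This contradicts Lemma 4.

The dwell time also gives $\|x_g(t)\|\le C'(\|x_g(0)\|+\|\sigma\|_\infty)$ on $[0,T]$. Combining the two estimates,

$$\|x_g(T)\|\le\tfrac12\|x_g(0)\|+C'(1+\epsilon_0^{-1})\|\sigma\|_\infty.$$

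Iteration proves ISS of (5). The last block, $\hat x$, is stable and linear. The cascade is therefore ISS, which implies UUB and GAS. This proves (i).

*Step 3: Executing a run.* Let $m_1,m_2,\dots$ be a run from Lemma 1(2). Take zero inputs, $s=\tilde e=0$, and $x_g(0)=\theta m_1$, where $\theta>0$. Apply Lemma 3 repeatedly, with $\varphi_1=0$ and $\varphi_{n+1}=\varphi_n-\psi_n$. After $n$ applications,

$$X=\theta K^nR_{\varphi_{n+1}}m_{n+1}.$$

Since $2\pi/\sqrt3<4$, each reset can be scheduled between $\tau$ and $\tau+4$ after the preceding one. The $n$th application then ends at a time $t_n\le3|S|(\tau+4)n$. By (4),

$$\|x_g(t_n^+)\|\ge\theta2^n.\tag{12}$$

For an immortal machine, this disproves GAS.

*Step 4: Producing this solution from rest with eager resets.* Let $q_r=w=0$ and $|s|<\delta$. Between resets, $\vartheta=(s,\tilde e,x_g)$ obeys a linear system with input $d$. It is a series connection of three controllable systems.

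The first has transfer function $\lambda/(\lambda+\rho/\delta)$ from $d$ to $v$. Its only zero is not an eigenvalue of $A$ or $A_g$. By the choice of $\Lambda$, no plant zero is an eigenvalue of $A_g$. The Popov–Belevitch–Hautus (PBH) test shows that the connection is controllable.

Let $n_*$ be its dimension. In controllable canonical coordinates, $\vartheta=(z,\dot z,\dots,z^{(n_*-1)})$, and $d$ is a linear combination of $z,\dots,z^{(n_*)}$ with nonzero last coefficient. We use two consequences.

First, Hermite interpolation steers any state to any other in time $\tau$, with $d=0$ at both ends. The suprema of $|d|$, $|\dot d|$, and $\|\vartheta\|$ are bounded by a constant times the sum of the endpoint norms.

Second, consider a continuously differentiable trajectory on an interval $[t',t'']$. Add to $z$ the function

$$(t-t')^{n_*+1}(t''-t)^{n_*+1}P(t),\qquad\deg P<n_*.$$

This preserves the endpoint values of $\vartheta$ and $d$. At each interior time, $P\mapsto\vartheta(t)$ is an affine bijection. The subspace

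$$\mathcal N=\{\vartheta:\sigma=0,\ x_g\in\mathcal J_{\mathcal T}\}$$

has codimension at least two. The polynomials for which the trajectory meets $\mathcal N$ at an interior time form the image of $(t',t'')\times\mathcal N$ under a $C^1$ map. That domain has dimension less than $n_*$, so the image has measure zero. Hence an arbitrarily small $P$ removes all interior visits to $\mathcal N$.

Starting from rest, steer to the initial state of Step 3, and then follow that solution. Perturb as above on the interval preceding the first scheduled reset, and on each interval between scheduled resets. The values of $\vartheta$ at the scheduled instants are unchanged. Apart from a reset of the zero state at the initial time, these are exactly the resets of the eager solution.

The disturbance is continuous and piecewise polynomial. Taking $\theta$ and the perturbations small makes it admissible, gives the bounds involving $\bar d$, and keeps $\sup_t|s(t)|<\delta$.

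*Step 5: Growth of the tracking error.* The pair $(x_g,\hat x)$ is observable from $C\hat x$ by the PBH test. Indeed, both blocks are observable, and no eigenvalue of $A_g$ is a plant zero.

There is no reset in $(t_n,t_n+\tau)$, and $e=C\hat x+\sigma$. Observability on an interval of length $\tau$ gives constants $c_1,c_2>0$, independent of $\mathcal T$, such that on this interval

$$\sup|e|\ge c_1\|x_g(t_n^+)\|-c_2\sup|\sigma|.$$

The perturbations can be chosen so that the last term has magnitude at most one. By (12),

$$\sup_{t_n\le t\le t_n+\tau}|e(t)|\ge c_1\theta2^n-1.\tag{13}$$

This proves (ii). Undecidability follows from (i), (ii), and Hooper's theorem. ∎

### F. Proof of Corollary 1

Since $\|m_1\|\le D$, one value of $\theta>0$ makes the steering disturbance of Appendix E admissible for all machines. We choose it so that this remains true, with $|s|<\delta$, for initial states with $\|\vartheta\|\le\theta$.

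Suppose a mortal machine can make $\ell\ge2$ steps. Lemma 1 and (13) give an eager solution whose error reaches $c_1\theta2^{\ell-1}-1$. After the last scheduled reset, let the stable linear flow continue for at least time $\tau$ and until $\|\vartheta\|\le\theta$. Then steer back to the start of the run. The perturbation in Step 4 of Appendix E prevents resets in the meantime. Repeating indefinitely gives

$$\mathcal B(M_{\mathcal T})\ge c_1\theta2^{\ell-1}-1.$$

By Theorem 1(i), this loop is ISS and $\mathcal B(M_{\mathcal T})$ is finite.

Suppose a computable $F$ bounded $\mathcal B(M_{\mathcal T})$ for all mortal machines. Using a fixed positive rational lower bound on $c_1\theta$, we could compute from $\mathcal T$ an integer $\ell_*$ such that, if $\mathcal T$ is mortal, it never makes $\ell_*$ steps. Whether it can make $\ell_*$ steps is decided by inspecting finitely many tape segments. This would decide immortality, a contradiction. ∎
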